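# Robust Stock Allocation over Long Horizons: Lot Sizing and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the square root law of Jackson, Muckstadt, and Li for the stock held at a central warehouse survives a long planning horizon. We use their explicit risk pooling uncertainty set with $N$ identical, uncorrelated retailers and $T$ periods of equal demand variance. Once each retailer's last shipment period is fixed, worst-case demand equals the optimal cost of a lot-sizing problem. One shortest path computation therefore solves the $T$-period version of their relaxed allocation problem. With equal backorder weights, the square root formula for its reserve holds when $N$ exceeds an explicit threshold, asymptotic to $(6-4\sqrt2)T^2$, and fails below it. For $\sqrt T\ll N\ll T^2$, the normalized reserve is asymptotic to $\frac38(NT)^{2/3}$, and an optimal policy ships in only $O((NT)^{1/3})$ periods although shipping is free. The two-thirds law also governs backorders in the unrelaxed model when stock covers a fixed fraction, less than one, of mean demand. If the pooling constraints apply to every time window, then for equal weights and $N>T$ the normalized reserve of the relaxed problem is $\frac14\sqrt{NT}(\log_2T+\eta_T)$, where $0\le\eta_T<0.09$.

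**Keywords:** robust optimization • inventory risk pooling • stock allocation • lot sizing

## 1. Introduction

This paper concerns a warehouse that must ration a fixed stock among retailers over several periods. Eppen (1979) showed that pooling $N$ independent, identical normal demands makes inventory cost grow like $\sqrt N$. Bimpikis and Markakis (2016) showed that heavy tails change the exponent. Both results are for a single period. Over several periods, stock that has been shipped cannot be recalled, and the stochastic problem is hard to analyze even with two allocation opportunities (Jackson and Muckstadt 1989).

Robust optimization has supplied closed forms in several such settings. Bandi et al. (2015) and Mamani et al. (2017) bound partial sums by the square root of the number of terms, for queues and for inventory at one location, respectively. Bandi et al. (2018) treat multiperiod networks by restricting the policy to be affine within subperiods.

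The closest work is that of Jackson et al. (2019). They impose a square root bound on the cumulative demand of every subset of retailers, and they solve the allocation problem by Benders' decomposition with a mixed-integer subproblem. For two periods and identical retailers, they solve a relaxation in closed form and find a central reserve proportional to $\sqrt N$. Their experiments use at most three periods. We know of no exact solution of their model for general horizons, and of no study in which the horizon grows with the number of retailers.

In this paper, we show that the horizon changes the law. The adversary can spend its cumulative budget on one group of retailers, recover it through low demand at that group, and spend it again on another. The bound on single-period demand limits how quickly this can be repeated. The resulting trade-off is exactly the one between ordering and holding costs in the lot-sizing models of Wagner and Whitin (1958) and Zangwill (1969).

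Two of our tools come from elsewhere. The first is the nonemptiness of the core of lot-sizing games, proved by van den Heuvel et al. (2007) and, for concave ordering costs with backlogging, by Chen and Zhang (2016). We include a short proof of the case we need. The second is a dyadic decomposition, as in the Rademacher–Menshov inequality, matched with a dual solution for covering a triangular array by rectangles. Chistikov et al. (2015) give such a dual solution when a rectangle costs the sum of its side lengths. Our cost is the square root of the area, and our lower bound is related to the entropy arguments for covering problems that go back to Pippenger (1977).

Our contribution is to identify the robust allocation problem with lot sizing and to derive the consequences for identical retailers. These are an exact solution of the relaxed problem for every horizon and, for equal weights, the sharp range of the square root formula, the two-thirds law, and a logarithmic law for a rolling-horizon uncertainty set.

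## 2. Multiperiod Stock Allocation

### 2.1. The Risk Pooling Uncertainty Set

There are $T\ge2$ periods and a set $\mathcal N$ of $N$ retailers. The warehouse starts with $v_0$ units and the retailers start with none. Demand is $d_{it}=\mu_t+\sigma\varepsilon_{it}$, where $\sigma>0$. For $\delta>0$ and $\kappa\in(0,\infty]$, the adversary chooses $\varepsilon$ from

$$
U_\kappa=\Big\{\varepsilon:\ -\kappa\delta\le\varepsilon_{it}\le\delta,\quad \sum_{i\in I}\sum_{r=1}^{t}\varepsilon_{ir}\le\delta\sqrt{|I|\,t}\quad\text{for all } i,\ t,\ I\subseteq\mathcal N\Big\}. \tag{1}
$$

The set $U_\infty$ is the explicit risk pooling set of Jackson et al. (2019, Equation (4)). We allow finite $\kappa$ to show that our findings do not depend on negative demand. If $\mu_t\equiv\mu>0$, the choice $\kappa=\mu/(\sigma\delta)$ makes all demands nonnegative. Write

$$
h=\frac{\kappa}{1+\kappa}\quad(h=1\text{ if }\kappa=\infty),\qquad M_t=\sum_{r<t}\mu_r,\qquad z_i(t)=\frac1\delta\sum_{r<t}\varepsilon_{ir}.
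$$

### 2.2. The Robust Allocation Problem

At the start of period $t$, each retailer whose net inventory is below the target $y_t$ is raised to it. Common targets entail no loss, and retailer $i$ receives $\max_t(y_t+M_t+\sigma\delta z_i(t))^+$ units in total (Jackson et al. 2019, Propositions 3 and 5). Let $S(y)$ be the maximum over $U_\kappa$ of the sum of these totals. Given backorder weights $w_t>0$ with sum $W$, the problem is

$$
Z^*=\min\Big\{\sum_t w_t(\mu_t+\sigma\delta-y_t)^+:\ S(y)\le v_0\Big\}. \tag{2}
$$

The *reserve* is $R=v_0-Ny_1$.

**Last Shipment Profiles.** Let $\Delta=\{n\in\mathbb R_+^T:\sum_tn_t=N\}$ and $n(J)=\sum_{t\in J}n_t$. For an integer vector $n\in\Delta$, give each retailer a period $\tau_i$ so that period $t$ is used $n_t$ times. Define

$$
F(n)=\max_{\varepsilon\in U_\kappa}\sum_i z_i(\tau_i). \tag{3}
$$

Exchanging the order of maximization gives

$$
S(y)\ge\max_{n\in\Delta\cap\mathbb Z^T}\Big\{\sum_tn_t(y_t+M_t)+\sigma\delta F(n)\Big\},\quad\text{with equality if }y_1\ge0. \tag{4}
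$$

## 3. Solution Techniques

### 3.1. Worst-Case Demand: A Lot-Sizing Problem

Consider an auxiliary lot-sizing problem with demand $n_t$ in period $t$. Ordering $q$ units in period $s$ costs $\sqrt{(s-1)q}$. Using one of these units in period $t$ costs

$$
c(s,t)=\begin{cases}t-s,&t\ge s,\\ \kappa(s-t),&t<s.\end{cases}
$$

This function satisfies the triangle inequality.

A *plan* $P$ partitions the periods into intervals $J$, called *blocks*, and selects an order period $s_J\in J$ for each. If $\kappa=\infty$, we require $s_J=\min J$. The ordering and carrying costs of the plan are

$$
X_P(n)=\sum_J\sqrt{(s_J-1)\,n(J)},\qquad Y_P(n)=\sum_J\sum_{t\in J}n_t\,c(s_J,t).
$$

Set

$$
C_P=X_P+Y_P,\qquad L(n)=\min_PC_P(n). \tag{5}
$$

The function $L$ is concave. A shortest path computation with one arc per block evaluates it in $O(T^3)$ operations, or $O(T^2)$ if $\kappa=\infty$.

**Theorem 1.** *For every integer $n\in\Delta$, we have $F(n)=L(n)$.*

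All proofs are in the appendix. The worst-case path constructed there has the form $z_i(s)=(\alpha_i-c(s,\tau_i))^+$. Each retailer's cumulative deviation climbs to a peak at its last shipment and then falls. The peak heights $\alpha_i$ are a core allocation of the lot-sizing cost.

### 3.2. The Relaxed Problem for an Arbitrary Horizon

For their two-period analysis, Jackson et al. (2019) drop the positive parts in (2) and allow fractional numbers of retailers. The corresponding $T$-period problem, which we call RRT, is

$$
\max_y\ \sum_tw_ty_t\quad\text{s.t.}\quad\sum_tn_t(y_t+M_t)+\sigma\delta L(n)\le v_0\quad\text{for all }n\in\Delta. \tag{6}
$$

For $T=2$, we have $L(n)=\min\{n_2,\sqrt{n_2}\}$, and (6) is their problem RR2 at full depth, that is, with all subsets of retailers constrained. The critical profile will be

$$
n_t^*=Nw_t/W.
$$

**Lemma 1.** *Suppose the function $L$ in (6) is the minimum of finitely many functions $C_P$, each concave on $\mathbb R_+^T$ and differentiable at $n^*$. Then the optimal set of (6) is the convex hull of the vectors $y^P$ with $C_P(n^*)=L(n^*)$, where*

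$$
y^P_t=\frac{v_0-\sigma\delta\,[C_P(n^*)-n^*\cdot\nabla C_P(n^*)]}{N}-M_t-\sigma\delta\,\partial_tC_P(n^*). \tag{7}
$$

**Theorem 2.** *For each plan $P$ that is optimal for demand $n^*$, let $R_P=\frac12\sigma\delta X_P(n^*)$ and*

$$
y^P_t=\frac{v_0-R_P}{N}-M_t-\sigma\delta\left[\frac12\sqrt{\frac{s_J-1}{n^*(J)}}+c(s_J,t)\right],\qquad t\in J. \tag{8}
$$

(a) *The optimal solutions of RRT are the convex combinations of these vectors.*

(b) *The reserve of $y^P$ is $R_P$. If $v_0\ge R_P$, then $S(y^P)\le v_0$.*

(c) *If $\kappa=\infty$, the policy $y^P$ ships only in the order periods of $P$, on every path in $U_\infty$.*

Thus, in units of $\sigma\delta$, the reserve is half the ordering cost of an optimal lot-sizing plan. For $T=2$ and $N>W/w_2$, this gives $R=\frac12\sigma\delta\sqrt{Nw_2/W}$, the full-depth case of Theorem 1 of Jackson et al. (2019).

**Corollary 1.** *Suppose $n^*$ is an integer vector.*

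(a) *An optimal solution of RRT solves (2) if $y_1\ge0$ and $y_t\le\mu_t+\sigma\delta$ for all $t$.*

(b) *There is a path in $U_\kappa$ with the following property. Take any nonnegative shipments totaling at most $v_0$, and let $\underline y_t$ be the lowest retailer net inventory after allocation in period $t$. Then $\sum_tw_t\underline y_t$ is at most the optimal value of RRT.*

Part (b) applies even to a planner who knows the path in advance. The upper bounds in part (a) hold only when stock is very scarce. Theorem 4 treats larger stocks without relaxation.

### 3.3. Equal Weights and Long Horizons

We now take $w_t\equiv1$, so that $n^*_t=N/T$. The reserve is proportional to $\sqrt N$ as long as it is optimal to order in every period. The next result says when this happens.

**Proposition 1.** *Let $w_t\equiv1$, $\kappa=\infty$, and*

$$
N_T=T\big(\sqrt{T-1}-(\sqrt2-1)\sqrt{T-2}\big)^2.
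$$

*If $N>N_T$, then RRT has a unique solution, and*

$$
R=\frac{\sigma\delta}{2}\sqrt{\frac NT}\ \sum_{t=1}^{T-1}\sqrt t. \tag{9}
$$

*If $N<N_T$, every optimal solution has a strictly smaller reserve than (9).*

The threshold is asymptotic to $(6-4\sqrt2)T^2$. Table 1 shows why it is invisible with two or three periods.

**Table 1.** Threshold Number of Retailers for the Square Root Formula

| $T$ | 2 | 3 | 4 | 12 | 52 |
|---|---|---|---|---|---|
| $N_T$ | 2 | 3 | 5.3 | 48.3 | 922.7 |

We first sketch what happens far below the threshold. With $\rho=N/T$, a block of $\ell$ periods near time $t$ costs about $\sqrt{t\rho/\ell}+h\rho\ell/2$ per period. The best length is $\ell=(t/(\rho h^2))^{1/3}$. The cost per period is then $\frac32(h\rho^2t)^{1/3}$, of which two-thirds is ordering cost. Summing over $t$ suggests an ordering cost of $\frac34h^{1/3}(NT)^{2/3}$.

We make this precise in the regime

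$$
T\to\infty,\qquad N/\sqrt T\to\infty,\qquad N/T^2\to0, \tag{10}
$$

with $\sigma$, $\delta$, and $\kappa$ fixed. Fix $\beta\in[0,1)$ and put

$$
m=\lfloor\beta T\rfloor,\qquad k=T-m,\qquad\rho=N/k,\qquad\Lambda=(h\rho^2)^{1/3}(T^{4/3}-m^{4/3}).
$$

Then $\Lambda$ has order $(NT)^{2/3}$, and $N+T=o(\Lambda)$. Call $n\in\Delta$ *even* if $n_t=0$ for $t\le m$ and $n(J)\le\rho|J|+1$ for every interval $J$. One example is $\bar n_t=\rho\,1_{\{t>m\}}$.

**Lemma 2.** *In regime (10), the following hold.*

(a) *Some plan in which periods $1,\dots,m$ are singleton blocks has $C_P(\bar n)\le(\frac98+o(1))\Lambda$.*

(b) *Uniformly over even $n$, we have $L(n)\ge(\frac98-o(1))\Lambda$.*

(c) *Uniformly over plans $P$ that are optimal for $\bar n$, we have $X_P(\bar n)\sim\frac34\Lambda$.*

**Theorem 3.** *Let $w_t\equiv1$. In regime (10), every optimal solution of RRT has*

$$
R\sim\tfrac38\,\sigma\delta\,h^{1/3}(NT)^{2/3}.
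$$

*If $\kappa=\infty$, each optimal policy (8) ships in $O((NT)^{1/3})$ periods, a vanishing fraction of the horizon.*

In this regime, multiplying the number of retailers by eight multiplies the reserve by four, against $\sqrt8$ under a square root law. Excluding negative demand changes only the constant.

The exponent is not a product of the relaxation. The next theorem concerns (2) itself.

**Theorem 4.** *Fix $\mu>0$ and $\beta\in(0,1)$. Let $\mu_t\equiv\mu$, $w_t\equiv1$, and $v_0=Nm\mu$. In regime (10),*

$$
Z^*-\tfrac12\mu k(k+1)\ \sim\ \tfrac98\,\sigma\delta\,\frac kN\,\Lambda\ \sim\ \tfrac98\,\sigma\delta\,h^{1/3}(1-\beta)^{1/3}(1-\beta^{4/3})\,\frac{T^{5/3}}{N^{1/3}}.
$$

The subtracted term is the backorder cost when demand equals its mean. The cost of uncertainty therefore falls like $N^{-1/3}$. To first order, it is the cost of losing $\frac98\sigma\delta\Lambda$ units of stock, a quantity of order $(NT)^{2/3}$.

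### 3.4. A Rolling-Horizon Uncertainty Set

Even above the threshold, the reserve (9) is about $\frac13\sigma\delta T\sqrt N$, which is linear in the horizon. The cause is that (1) pools only over time windows that begin in period 1. In the rolling-horizon implementation of Jackson et al. (2019), the uncertainty set is restarted in each period. The paths admitted by all of these restarted sets form

$$
U^\circ=\Big\{\varepsilon:\ \sum_{i\in I}\sum_{r=a}^b\varepsilon_{ir}\le\delta\sqrt{|I|(b-a+1)}\quad\text{for all }I\subseteq\mathcal N,\ a\le b\Big\}.
$$

Call a pair $(t,r)$ with $1\le r<t\le T$ a *cell*. Call a nonempty set of cells $A\times\{a,\dots,b\}$ a *rectangle*, where $A$ need not be an interval. For $n\in\mathbb R_+^T$, let $L^\circ(n)$ be the maximum of $\sum_{r<t}e_{tr}$ over real $e$ satisfying

$$
e_{tr}\le n_t\ \text{ for each cell},\qquad\sum_{t\in A}\sum_{r=a}^be_{tr}\le\sqrt{(b-a+1)\,n(A)}\ \text{ for each rectangle}. \tag{11}
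$$

**Lemma 3.** *For integer $n\in\Delta$, the maximum in (3), taken over $U^\circ$, equals $L^\circ(n)$.*

Let RRT$^\circ$ denote (6) with $L^\circ$ in place of $L$.

**Theorem 5.** *Let $w_t\equiv1$ and $N>T$.*

(a) *Every optimal solution of RRT$^\circ$ has*

$$
R=\tfrac14\,\sigma\delta\sqrt{NT}\,(\log_2T+\eta_T),
$$

*where $\eta_T$ depends only on $T$ and $0\le\eta_T<0.09$.*

(b) *If $T$ is a power of two, then $\eta_T=0$ and the unique optimal solution is*

$$
y_t=\frac{v_0-R}{N}-M_t-\frac{\sigma\delta}{2}\sqrt{\frac TN}\ \nu(t-1),
$$

*where $\nu(j)$ is the number of ones in the binary expansion of $j$.*

Pooling over every window thus restores the square root law in $N$ as soon as $N>T$. Relative to the standard deviation $\sigma\sqrt{NT}$ of total demand, the reserve still grows logarithmically with the horizon.

## 4. Conclusion

For identical retailers, relaxed robust stock allocation under explicit risk pooling reduces to lot sizing. With equal weights, the square root formula requires a number of retailers quadratic in the horizon. Over the range $\sqrt T\ll N\ll T^2$, a two-thirds law takes its place, and the optimal policy for the original uncertainty set batches its shipments. Constraining every time window gives a reserve of order $\sqrt{NT}\log T$ when $N>T$. We have not treated unequal variances, correlated demand, or uncertainty sets of limited depth.

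## Appendix. Proofs

### A.1. Proof of Theorem 1

The box constraints give $z_i(t)\le z_i(s)+c(s,t)$. For a block $J$ of any plan, the pooling constraint then gives

$$
\sum_{i:\tau_i\in J}z_i(\tau_i)\le\sqrt{(s_J-1)n(J)}+\sum_{t\in J}n_tc(s_J,t).
$$

Hence $F(n)\le L(n)$.

For the converse, let $V$ be the maximum of $\sum_i\alpha_i$ over $\alpha\in\mathbb R^N$ subject to

$$
\sum_{i\in I}\alpha_i\le\sqrt{(s-1)|I|}+\sum_{i\in I}c(s,\tau_i) \tag{A.1}
$$

for all nonempty $I$ and all $s$ for which the right side is finite. We show that $F(n)\ge V\ge L(n)$.

**Step 1: $F(n)\ge V$.** Take an optimal $\alpha$. Set $z_i(s)=(\alpha_i-c(s,\tau_i))^+$ for $s\le T$, and $z_i(T+1)=z_i(T)$. Constraint (A.1) for $I=\{i\}$ and $s=1$ gives $z_i(1)=0$. The increments of $z_i$ lie in $[-\kappa,1]$. Applying (A.1) to the members of $I$ with $z_i(s)>0$ gives $\sum_{i\in I}z_i(s)\le\sqrt{(s-1)|I|}$. So $z$ defines a path in $U_\kappa$, and $\sum_iz_i(\tau_i)\ge V$.

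**Step 2: $V\ge L(n)$.** The dual program places nonnegative weights on pairs $(I,s)$, with total weight one on each retailer. It has a rational optimal vertex. Let $K$ be a common denominator. We obtain a list of pairs $(I_f,s_f)$, with repetitions, that covers each retailer exactly $K$ times and has total cost $KV$. Put

$$
u_f=\tfrac12\sqrt{(s_f-1)/|I_f|},\qquad b_f=\tfrac12\sqrt{(s_f-1)|I_f|},\qquad c_f(t)=u_f+c(s_f,t).
$$

Then $\sqrt{(s_f-1)q}\le b_f+u_fq$ for all $q\ge0$, with equality at $q=|I_f|$. Append $K$ entries with $I_f=\emptyset$, $s_f=1$, and $u_f=b_f=0$.

In each period $t$, rank the entries by increasing $c_f(t)$, breaking ties by position in the list. Let $J_f$ be the set of periods in which $f$ is among the first $K$. The appended entries ensure that $c_f$ is finite on $J_f$.

Suppose $t\in J_f$ and $t'$ lies between $s_f$ and $t$. Then

$$
c_f(t)=c_f(t')+c(t',t),\qquad c_g(t)\le c_g(t')+c(t',t)\quad\text{for every }g.
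$$

Any entry ranked ahead of $f$ at $t'$ is therefore ahead of $f$ at $t$, and so $t'\in J_f$. Thus each nonempty $J_f$ is an interval containing $s_f$. It begins at $s_f$ if $\kappa=\infty$.

Every period lies in exactly $K$ of these intervals, so as many end at $t$ as begin at $t+1$. Linking them produces $K$ plans. Consequently,

$$
KL(n)\le\sum_f\Big[b_f+\sum_{t\in J_f}n_tc_f(t)\Big]\le\sum_f\Big[b_f+\sum_{i\in I_f}c_f(\tau_i)\Big]=KV.
$$

The second inequality holds because its left side charges each retailer for the $K$ cheapest entries, whereas its right side charges for some $K$ entries. ∎

### A.2. Proof of Lemma 1

The constraint at $n^*$ reads

$$
\sum_tw_ty_t\le\frac WN\big(v_0-\sigma\delta L(n^*)\big)-\sum_tw_tM_t. \tag{A.2}
$$

If $C_P(n^*)=L(n^*)$, then $y^P$ attains this bound. It is feasible because

$$
L(n)\le C_P(n)\le C_P(n^*)+\nabla C_P(n^*)\cdot(n-n^*).
$$

Conversely, let $y$ be optimal. Then (A.2) is tight, so $n^*$ maximizes the concave left side of the constraint in (6) over $\Delta$. Since $n^*>0$, we have $y+M=\lambda\mathbf 1-\sigma\delta g$ for a scalar $\lambda$ and a supergradient $g$ of $L$ at $n^*$. The supergradients of this finite minimum are the convex combinations of the active gradients. Tightness of (A.2) determines $\lambda$, and $y$ is the corresponding combination of the vectors (7). ∎

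### A.3. Proof of Theorem 2

The function $X_P$ is homogeneous of degree $1/2$, and $Y_P$ is linear. Hence $C_P-n\cdot\nabla C_P=X_P/2$, and (7) becomes (8). This proves (a).

In an optimal plan, the block containing period 1 orders in period 1. Otherwise, making period 1 a separate block would strictly lower the cost. So the bracket in (8) vanishes at $t=1$, and the reserve is $R_P$. If $v_0\ge R_P$, then $y^P_1\ge0$, and (4) and Theorem 1 complete (b).

For (c), suppose $t\in J$ and $t>s_J$. Then $y^P_t=y^P_{t-1}-\mu_{t-1}-\sigma\delta$. Demand in period $t-1$ is at most $\mu_{t-1}+\sigma\delta$, so no retailer begins period $t$ below its target. ∎

### A.4. Proof of Corollary 1

By (4) and Theorem 1, every feasible solution of (2) satisfies (A.2). Its objective value is at least $\sum_tw_t(\mu_t+\sigma\delta-y_t)$. The solution in (a) is feasible for (2) and makes both bounds tight.

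For (b), take a path attaining $F(n^*)$. Retailer $i$ must receive at least $\underline y_{\tau_i}+M_{\tau_i}+\sigma\delta z_i(\tau_i)$ units. Summing over $i$ shows that $\underline y$ satisfies (A.2). ∎

### A.5. Proof of Proposition 1

Let $\rho=N/T$, $\phi(x)=\sqrt{x+1}-(\sqrt2-1)\sqrt x$, and $\theta=\phi(T-2)$. Then $N_T=T\theta^2$. Consider a block $\{x+1,\dots,x+j+1\}$ with $j\ge1$. Making its last period a separate block changes the cost by

$$
\sqrt\rho\,\Big[\sqrt{x+j}-(\sqrt{j+1}-\sqrt j)\sqrt x-j\sqrt\rho\,\Big]. \tag{A.3}
$$

Suppose $\sqrt\rho>\theta$. We have $\phi(0)=\phi(1)=1$, and $\phi$ increases on $[1,\infty)$. So (A.3) is negative for $j=1$. It is also negative for $j\ge2$, because $\theta\ge(2-\sqrt2)\sqrt{T-1}$ gives $\sqrt{x+j}\le\sqrt{T-1}\le2\theta$. The plan $P_0$ with singleton blocks is therefore the only optimal plan, and Theorem 2 gives (9).

Suppose $\sqrt\rho<\theta$. Then (A.3) with $j=1$ and $x=T-2$ shows that merging the last two blocks of $P_0$ lowers its cost. Every optimal plan thus has $X_P(n^*)\le L(n^*)<X_{P_0}(n^*)$. ∎

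### A.6. Proof of Lemma 2

(a) In a block of length $\ell$, place the order so that $j'=\lfloor(1-h)\ell\rfloor$ periods precede it. Then $j=\ell-1-j'\le h\ell$ periods follow it. For finite $\kappa$, the identity $\kappa(1-h)=h$ gives

$$
\sum_{t\in J}c(s_J,t)=\tfrac12j(j+1)+\tfrac12\kappa j'(j'+1)\le\tfrac12h\ell^2+h\ell.
$$

The same bound holds for $\kappa=\infty$, where $j'=0$.

Fill $\{m+1,\dots,T\}$ from the right, giving the block that ends at $b$ the length $\ell=\lceil(b/(\rho h^2))^{1/3}\rceil$. Truncate the leftmost block if necessary. In terms of its untruncated length, each block costs at most

$$
\sqrt{b\rho\ell}+\rho\big(\tfrac12h\ell^2+h\ell\big)\le\ell\Big[\tfrac32(h\rho^2b)^{1/3}+2\rho\Big].
$$

All lengths are $o(T)$. By comparison with a Riemann sum, the total cost is at most

$$
(1+o(1))\,\tfrac32(h\rho^2)^{1/3}\int_m^Tb^{1/3}\,db+O(N)=\big(\tfrac98+o(1)\big)\Lambda.
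$$

(b) and (c) Let $n$ be even. It suffices to consider plans whose ordering and carrying costs at $n$ satisfy $X+Y\le2\Lambda$. Write $q_J=n(J)$.

The periods with $c(s_J,t)\le x$ form an interval of at most $x/h+1$ periods. They carry mass at most $\rho x/h+\rho+1$. The carrying cost of $J$ is therefore at least

$$
\int_0^\infty\big(q_J-\rho-1-\rho x/h\big)^+dx\ \ge\ \frac{hq_J^2}{2\rho}-q_J\Big(1+\frac1\rho\Big).
$$

Summing over blocks gives

$$
\frac h{2\rho}\sum_Jq_J^2\le Y+N+T. \tag{A.4}
$$

In particular, $\omega:=1+\max_Jq_J=O(1+\sqrt{\rho\Lambda})=o(N)$.

Let $Q_J$ be the mass in the blocks before $J$. If $Q_J\ge1$, evenness gives $s_J-1\ge m+(Q_J-1)/\rho$. Thus $s_J-1\ge m+(x-\omega)/\rho$ for every $x\in(Q_J,Q_J+q_J]$ with $x\ge\omega$. It follows that

$$
\sum_Jq_J(s_J-1)^{1/3}\ge\int_0^{N-\omega}(m+x/\rho)^{1/3}dx=(1-o(1))\,\tfrac34\rho\,(T^{4/3}-m^{4/3}).
$$

By (A.4) and Hölder's inequality,

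$$
X^2(Y+N+T)\ge\frac h{2\rho}\Big(\sum_Jq_J(s_J-1)^{1/3}\Big)^3\ge\Big(\frac{27}{128}-o(1)\Big)\Lambda^3,
$$

uniformly in $n$ and the plan. On the triangle $x,y\ge0$, $x+y\le\frac98$, the function $x^2y$ has maximum $\frac{27}{128}$, attained only at $(\frac34,\frac38)$. Since $N+T=o(\Lambda)$, this proves (b). Together with (a), it proves (c). ∎

### A.7. Proof of Theorem 3

The formula for $R$ follows from Theorem 2 and Lemma 2(c) with $\beta=0$.

Let $\kappa=\infty$. Consider adjacent blocks of an optimal plan, with lengths $\ell_1$ and $\ell_2$, the first starting in period $x+1$. Merging them cannot lower the cost, so

$$
\rho\ell_1\ell_2\ge\sqrt{x\rho}\,\big(\sqrt{\ell_1}+\sqrt{\ell_2}-\sqrt{\ell_1+\ell_2}\big)\ge\tfrac12\sqrt{x\rho\min(\ell_1,\ell_2)}.
$$

Hence $\max(\ell_1,\ell_2)\ge(x/(4\rho))^{1/3}$. The number of blocks with $2^j\le x<2^{j+1}$ is therefore $O(1+\rho^{1/3}2^{2j/3})$. Summing over $j$ gives $O(\log T+\rho^{1/3}T^{2/3})=O((NT)^{1/3})$ blocks. Now apply Theorem 2(c). ∎

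### A.8. Proof of Theorem 4

**Lower Bound.** Let $\xi$ be uniform on $[0,1)$, and set $\tau_i=m+\lceil(i-\xi)/\rho\rceil$ for $i=1,\dots,N$. The resulting integer profile is even and has mean $\bar n$. Apply (4), Theorem 1, and Lemma 2(b) to this profile and take expectations. Every feasible $y$ satisfies

$$
\rho\sum_{t>m}\big(y_t+(t-1)\mu\big)+\big(\tfrac98-o(1)\big)\sigma\delta\Lambda\le\rho km\mu.
$$

Its objective value is therefore at least

$$
\sum_{t>m}(\mu-y_t)\ge\tfrac12\mu k(k+1)+\big(\tfrac98-o(1)\big)\sigma\delta\Lambda/\rho.
$$

**Upper Bound.** Take the plan $P$ of Lemma 2(a), and let $X=X_P(\bar n)$. Put $g_t=\sqrt T$ for $t\le m$ and $g_t=\partial_tC_P(\bar n)$ for $t>m$. For integer $n$, the singleton block $\{t\}$ costs at most $\sqrt T\,n_t$. Bounding the blocks after period $m$ by their tangents gives

$$
L(n)\le\tfrac12X+g\cdot n\quad\text{for integer }n,\qquad\tfrac12X+\rho\sum_{t>m}g_t=C_P(\bar n).
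$$

Set $y_t=(m-t+1)\mu-\sigma\delta\,(g_t+X/(2N))$. Since $X/N=O((T^2/N)^{1/3})=o(\sqrt T)$, we have $y_1\ge0$ for large $T$. By (4), $y$ is feasible.

The backorder term in period $t$ is $\big((t-m)\mu+\sigma\delta(1+g_t+X/(2N))\big)^+$. Among the periods $t\le m$, only $O(\sqrt T)$ terms are positive, and each is $O(\sqrt T)$. The terms with $t>m$ sum to

$$
\tfrac12\mu k(k+1)+\sigma\delta k+\sigma\delta\,C_P(\bar n)/\rho.
$$

Because $T=o(\Lambda/\rho)$, the two bounds match. ∎

### A.9. Proof of Lemma 3

Given $\varepsilon\in U^\circ$, the array $e_{tr}=\delta^{-1}\sum_{i:\tau_i=t}\varepsilon_{ir}$ satisfies (11) and has the same objective value.

Conversely, let $e$ satisfy (11). For a retailer with $\tau_i=t$, set $\varepsilon_{ir}=\delta e_{tr}/n_t$ for $r<t$, $\varepsilon_{it}=-\sum_{r<t}|\varepsilon_{ir}|$, and $\varepsilon_{ir}=0$ for $r>t$.

In a window ending at $b$, retailers with $\tau_i\le b$ contribute at most zero and can be removed from $I$. For the others, the left side of the pooling constraint minus its right side is convex in the numbers of retailers chosen from the groups $\{i:\tau_i=t\}$. Its maximum occurs at a union of whole groups, where (11) applies. Hence $\varepsilon\in U^\circ$. Rows with $n_t=0$ have $e_{tr}\le0$, so the objective value of $\varepsilon$ is at least that of $e$. ∎

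### A.10. Proof of Theorem 5

Let $\rho=N/T>1$. By duality, $L^\circ(n)$ is the least cost of a *fractional tiling*. This is a nonnegative weighting of cells and rectangles that covers each cell with total weight one, with costs given by the right sides of (11). The tilings form a polytope that does not depend on $n$. Lemma 1 applies, with $P$ ranging over its vertices.

At $n^*$, a cell costs $\rho$ and the one-cell rectangle costs $\sqrt\rho<\rho$. Optimal tilings therefore use only rectangles. Their cost functions are homogeneous of degree $1/2$ and do not involve $n_1$. By (7), every optimal solution has

$$
R=\tfrac12\sigma\delta\sqrt\rho\,D_T,
$$

where $D_T$ is the least cost of a fractional tiling by rectangles when a $p\times\ell$ rectangle costs $\sqrt{p\ell}$.

Let $G(x)=\frac12x\log_2x$, with $G(0)=0$, and let $H$ be the binary entropy function in bits. Topsøe (2001) proved that

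$$
4x(1-x)\le H(x)\le\big(4x(1-x)\big)^{1/\ln4},\qquad0\le x\le1.
$$

We have $G(p+\ell)-G(p)-G(\ell)=\frac12(p+\ell)H(p/(p+\ell))$ and $1/\ln4>1/2$. Hence, for $p,\ell\ge1$,

$$
\frac{2p\ell}{p+\ell}\le G(p+\ell)-G(p)-G(\ell)\le\sqrt{p\ell}, \tag{A.5}
$$

with equality on the right if and only if $p=\ell$.

**Lower Bound.** Give cell $(t,r)$ the value $\gamma(t-r)$, where $\gamma(d)=G(d+1)-2G(d)+G(d-1)$. The sequence $\gamma$ is strictly decreasing because $G''$ is. By telescoping, the values of all cells sum to $G(T)$. A rectangle with $p$ rows and $\ell$ columns contains value at most

$$
\sum_{i=0}^{\ell-1}\sum_{j=1}^p\gamma(i+j)=G(p+\ell)-G(p)-G(\ell)\le\sqrt{p\ell}.
$$

Therefore $D_T\ge G(T)$. A tiling of cost exactly $G(T)$ can use only squares of the form

$$
\{b+1,\dots,b+\ell\}\times\{b-\ell+1,\dots,b\}. \tag{A.6}
$$

**Upper Bound.** Use the rectangle $\{b+1,\dots,T\}\times\{1,\dots,b\}$ with $b=\lfloor T/2\rfloor$. The remaining cells form two copies of the problem, with $b$ and $T-b$ periods. Tile these recursively.

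Since $G(1)=0$, the cost of this tiling exceeds $G(T)$ by the sum, over all splits, of the slack in the right inequality of (A.5). The slack is zero when an even number of periods is split. When an odd number $j\ge3$ is split, it is at most

$$
\frac{\sqrt{j^2-1}}2-\frac{j^2-1}{2j}\le\frac1{4j}.
$$

Charge $1/(4j^2)$ to each of those $j$ periods. A subproblem with $j$ periods has a parent with at least $2j-1$. The odd sizes charged to any one period are thus at least $3,5,9,\dots$, in increasing order. It follows that

$$
D_T-G(T)\le\frac T4\sum_{i\ge1}(2^i+1)^{-2}\le\frac T4\Big(\frac19+\frac1{25}+\frac1{48}\Big)<0.045\,T.
$$

Setting $\eta_T=2(D_T-G(T))/T$ proves (a).

**Powers of Two.** If $T$ is a power of two, no odd split occurs, so $D_T=G(T)$. Every optimal tiling then uses only the squares (A.6). The cell $(T,1)$ lies in just one of them, that with $b=\ell=T/2$, which must have weight one. Every other square in use is disjoint from it and so lies within one of the two halves. By induction, the dyadic tiling is the unique optimum.

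Each of its squares containing row $t$ contributes $1/(2\sqrt\rho)$ to $\partial_tC_P(n^*)$. There is one such square for each one in the binary expansion of $t-1$. Substitution in (7) proves (b). ∎
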